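\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\B{\mathbb{B}}
\def\O{\Omega}
\def\ox{\bar{x}}
\def\al{\alpha}
\def\ve{\varepsilon}
\def\dn{\downarrow}
\def\la{\langle}
\def\ra{\rangle}
\def\h{\hfill\square}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\epi}{epi}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf PERSISTENCE OF RATED EXTREMALITY\\ UNDER TRANSLATIONS AND DEFORMATIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
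\end{center}

{\small{\bf Abstract.} Local extremality of a finite system of closed sets in $\R^n$ is destroyed by a generic translation of the sets. We ask whether the same is true of the rated extremality of Mordukhovich and Phan, and we answer this question for every monotone rate. A system of epi-Lipschitzian sets all of whose translates have rated extremal points of rank $\al<1$ exists if and only if $\al\ge1/(n-1)$. The condition becomes $\al>1/n$ when one set is merely closed, and $\al>0$ for arbitrary closed sets. Below the first two thresholds we find the largest Hausdorff dimension of the set of exceptional translations. Above them, rated extremality can survive all small smooth deformations of the sets.}

\section{Introduction}

The extremal principle gives a dual description of a point at which several closed sets can be pulled apart by arbitrarily small shifts. It goes back to \cite{KM} and underlies much of generalized differential calculus; see \cite{M}. In its conventional form the shifted sets must have no common point in a fixed ball. Mordukhovich and Phan \cite{MP} showed that the conclusion remains valid when the ball shrinks with the shifts. For shifts of size $r$ its radius may be $\gamma r^\al$ with a {\em rank} $\al<1$ or, more generally, $rR(r)$ with a {\em rate function} $R(r)\to\infty$. Their treatment of infinite systems was developed further in \cite{KL}. The negation of rated extremality has been studied as H\"older semiregularity \cite{KT} and as nonlinear semitransversality \cite{CK}.

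The extremal principle of \cite{MP} has the same conclusion for all ranks, so it does not show how much larger the class of extremal systems becomes as the rank grows. Conventional extremality is an exceptional event, since a generic translation of the sets removes all locally extremal points. This suggests a question that does not appear to have been considered: {\em for which rates can rated extremality persist, however the sets are translated?}

The known genericity results concern transversality and rely on Sard-type theorems. Almost all translates of two closed semialgebraic sets are transversal \cite[Theorem~7.1]{DIL}, and the same holds for two domains of class $C^{n-2,1}$ in $\R^n$, $n\ge3$, by \cite{Bates}. With less smoothness this fails by Whitney's example \cite{W}. The closest result for nonsmooth data is the one-sided Morse--Sard theorem of Azagra, Ferrera and G\'omez-Gil \cite{AFG}. It requires a lower estimate at all small scales, whereas rated extremality provides one only along a sequence of scales. This difference turns out to reverse the answer at the critical exponent.

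We answer the question for three classes of systems. Write $\rho(r):=rR(r)$ and suppose that $\rho$ is nondecreasing. A system in $\R^n$ all of whose translates are rated extremal exists precisely under the following conditions.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
closed sets in the system&general rate&rank\\ \hline
all epi-Lipschitzian, $n\ge3$&$\int_0^1\rho(r)^{1-n}\,dr=\infty$&$\al\ge1/(n-1)$\\
all but one epi-Lipschitzian, $n\ge2$&$\liminf_{r\dn0}\rho(r)^n/r=0$&$\al>1/n$\\
arbitrary, $n\ge2$&$\lim_{r\dn0}\rho(r)=0$&$\al>0$
\end{tabular}
\end{center}
When the condition in one of the first two rows fails, almost every translate of every system in the class is free of rated extremal points. This is a generic H\"older transversality theorem with sharp exponents that assumes neither differentiability nor definability. Strictly above the critical ranks we construct systems that stay rated extremal under all small smooth deformations.

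Section~2 contains definitions and the outside results that we use. Section~3 proves the generic absence of rated extremal points. Section~4 constructs persistent systems and completes the classification. Section~5 treats the dimension of exceptional translations and stability under deformations.

Throughout the paper $n,m\ge2$, norms are Euclidean, $B(x,r)$ is a closed ball, and $\B$ is the closed unit ball. The symbols $|A|$ and $\dim A$ denote outer Lebesgue measure and Hausdorff dimension. The standard basis of $\R^n$ is $e_1,\ldots,e_n$. We often write $x=(y,t)\in\R^{n-1}\times\R$, and we put $H:=\R^{n-1}\times(-\infty,0]$.

\section{Preliminaries from Variational Analysis and Measure Theory}

A {\em rate function} is a positive function $R$ on $(0,1]$ such that $R(r)\to\infty$ as $r\dn0$ and $\rho(r):=rR(r)$ is bounded. We always assume that $\rho$ is nondecreasing. The following notions are those of \cite[Definitions~3.1 and~4.1]{MP} for finite systems.

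\begin{Definition}[Rated extremal points]\label{rated}
A common point $\ox$ of closed sets $\O_1,\ldots,\O_m\subset\R^n$ is an {\sc $R$-rated extremal point} of this system if there are $r_k\dn0$ and vectors $a_{ik}$ with $\|a_{ik}\|\le r_k$ such that
\begin{equation}\label{ext}
\bigcap_{i=1}^m(\O_i-a_{ik})\cap B\big(\ox,\rho(r_k)\big)=\emptyset\quad\mbox{for all large }k.
\end{equation}
It is a {\sc rated extremal point of rank} $\al\in[0,1)$ if this holds with $\rho(r)=\gamma r^\al$ for some $\gamma>0$.
\end{Definition}

In \cite{MP} one takes $r_k=\max_i\|a_{ik}\|$, which is equivalent because $\rho$ is monotone. Rank $0$ is conventional local extremality. The property is preserved if $\rho$ is decreased near $0$. It fails at $\ox$ exactly when
\begin{equation}\label{semi}
\dist\Big(\ox;\bigcap_{i=1}^m(\O_i-a_i)\Big)\le\rho\big(\max_i\|a_i\|\big)
\end{equation}
for all small $(a_1,\ldots,a_m)\ne0$. This is the metric form of semitransversality in \cite[Theorem~3.1]{CK}.

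\begin{Definition}[Extremal translations and persistence]
Given a system $\{\O_1,\ldots,\O_m\}$, let $E_R$ be the set of $u=(u_1,\ldots,u_m)\in\R^{nm}$ for which $\{\O_1-u_1,\ldots,\O_m-u_m\}$ has an $R$-rated extremal point. Define $E_\al$ in the same way for rank $\al$. The system is {\sc $R$-persistent} if $E_R=\R^{nm}$, and it is {\sc persistent of rank} $\al$ if $E_\al=\R^{nm}$.
\end{Definition}

A closed set $\O\subset\R^n$ is {\em epi-Lipschitzian} \cite{R} if near each boundary point it coincides, in suitable orthonormal coordinates, with the epigraph of a Lipschitz function. Its boundary is then a countable union of compact sets $\Gamma$, which we call {\em patches}, with two properties. First, $\Gamma$ can be covered by $O(h^{1-n})$ sets of diameter at most $h$ for $0<h\le1$. Second, there are a closed convex cone $C$ with nonempty interior and a number $\delta>0$ such that
\begin{equation}\label{cone}
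\Gamma+(C\cap\delta\B)\subset\O.
\end{equation}

Section~5 uses the following classical facts.

{\bf (F1)} For $S\subset\N$, the set of sums $\sum_{i\in S}\ve_i2^{-i}$ with $\ve_i\in\{0,1\}$ has Hausdorff dimension equal to the lower density of $S$; see \cite[Chapter~1]{BP}.

{\bf (F2)} For nonempty compact sets, $\dim(A\times A')\ge\dim A+\dim A'$. If $K\subset\R^n$ is compact, then $\dim\{\la\nu,x\ra|\;x\in K\}=\min\{1,\dim K\}$ for almost every unit vector $\nu$; see \cite[Chapters~8 and~9]{Mat}.

{\bf (F3)} A bounded subset of $C^k(\B)$, where $\B\subset\R^n$, contains for each $\ve\in(0,1)$ an $\ve$-net in the uniform norm with at most $\exp(c\,\ve^{-n/k})$ elements, where $c$ does not depend on $\ve$; see \cite{KoT}.

\section{Generic Absence of Rated Extremal Points}

In this section we estimate the size of $E_R$. Only the relative position of the sets matters, so we put $N:=n(m-1)$ and define a linear surjection $\pi\colon\R^{nm}\to\R^N$ by
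\[
\pi(x_1,\ldots,x_m):=(x_1-x_m,\ldots,x_{m-1}-x_m).
\]
For $r,h>0$, let $Z(r,h)$ consist of those $z=(x_1,\ldots,x_m)\in\O_1\times\cdots\times\O_m$ for which there is $a=(a_1,\ldots,a_m)$ with
\begin{equation}\label{Z}
\max_i\|a_i\|\le r\quad\mbox{and}\quad\bigcap_{i=1}^m(\O_i-x_i-a_i)\cap h\B=\emptyset.
\end{equation}
Suppose that $x$ is an $R$-rated extremal point of $\{\O_i-u_i\}$, and let $z:=(x+u_1,\ldots,x+u_m)$. Placing each $r_k$ in an interval $(2^{-j-1},2^{-j}]$, we obtain
\begin{equation}\label{dyadic}
\pi(u)=\pi(z)\quad\mbox{and}\quad z\in Z(2^{-j},h_j)\mbox{ for infinitely many }j,
\end{equation}
where $h_j:=\rho(2^{-j-1})$. The first lemma says that $\pi$ maps each small piece of $Z(r,h)$ into a layer of thickness $O(r)$.

\begin{Lemma}[Local covering estimate]\label{cover}
Let $\O_1,\ldots,\O_{m-1}$ be epi-Lipschitzian with patches $\Gamma_1,\ldots,\Gamma_{m-1}$, and let $\O_m$ be closed. There are $c,h_0>0$ with the following property. If $2r\le h\le h_0$ and
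\[
A\subset Z(r,h)\cap(\Gamma_1\times\cdots\times\Gamma_{m-1}\times\O_m),\qquad\diam A\le h/2,
\]
then $\pi(A)$ can be covered by at most $c(h/r)^{N-1}$ sets of diameter at most $r$.
\end{Lemma}
{\bf Proof.} Take cones $C_i$ and a common number $\delta$ from \eqref{cone}. Put $h_0:=\min\{1,\delta/2\}$ and $C:=C_1\times\cdots\times C_{m-1}$, and choose $v\ne0$ with $B(v,2\sqrt m)\subset C$. We claim that
\begin{equation}\label{anti}
\pi(z)-\pi(z')\notin rv+C\quad\mbox{for all }z,z'\in A.
\end{equation}
Suppose that this fails for $z=(x_i)$ and $z'=(x_i')$, and take $a$ from \eqref{Z} for the point $z$. Since $rv+\pi(a)\in C$, the vector $b:=\pi(z)-\pi(z')+\pi(a)$ lies in $C$. Its components
\[
b_i=(x_i-x_i')-(x_m-x_m')+a_i-a_m
\]
have norm at most $h+2r\le\delta$. The vector $\xi:=x_m'-x_m-a_m$ therefore satisfies $\|\xi\|\le h$ and
\[
\xi+x_m+a_m=x_m'\in\O_m,\qquad \xi+x_i+a_i=x_i'+b_i\in\O_i\quad\mbox{for }i<m.
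\]
This contradicts \eqref{Z} and proves \eqref{anti}.

Let two points of $\pi(A)$ differ by $\lambda v+e$, where $\lambda\ge0$, $e\perp v$, and $\|e\|\le r$. If $\lambda\ge2r$, then $(\lambda-r)v+e\in C$, contrary to \eqref{anti}. Hence every tube parallel to $v$ whose cross-section has diameter $r$ meets $\pi(A)$ in a set of diameter $O(r)$. Since $\diam\pi(A)=O(h)$, we need only $O((h/r)^{N-1})$ such tubes to cover $\pi(A)$. $\h$\medskip

We now sum this estimate over all pieces and scales. At the rank $1/n$ this summation diverges, and we also have to count the holes that extremality forces in the last set.

\begin{Theorem}[Size of the set of extremal translations]\label{generic}
Let $\O_1,\ldots,\O_m\subset\R^n$ be closed, let $R$ be a rate function, and let $\al\in[0,1)$.

{\bf (i)} Suppose that all the sets are epi-Lipschitzian. Then $\dim E_\al\le nm-1+(n-1)\al$, and $|E_R|=0$ whenever $\int_0^1\rho(r)^{1-n}dr<\infty$.

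{\bf (ii)} Suppose that $\O_1,\ldots,\O_{m-1}$ are epi-Lipschitzian. Then $\dim E_\al\le nm-1+n\al$, and $|E_R|=0$ whenever $\liminf_{r\dn0}\rho(r)^n/r>0$.

{\bf (iii)} If $\lim_{r\dn0}\rho(r)>0$, then $E_R$ is of the first category.
\end{Theorem}
{\bf Proof.} {\bf Step~1:} {\em Reduction to active sets.} In (i) and (ii) we may assume that $\rho(r)\to0$. Indeed, replacing $\rho(r)$ by $\min\{\rho(r),r^{1/n}\}$ preserves the hypotheses and can only enlarge $E_R$, and the bounds for $E_0$ follow by letting $\al\dn0$. Thus $h_j\to0$ and $2^jh_j\to\infty$.

Let $x$ be an $R$-rated extremal point of $\{\O_i-u_i\}$. A set containing $x$ in its interior can be discarded without affecting \eqref{ext} for large $k$. Discard all such sets, but keep $\O_m-u_m$ in case (ii). At least two sets remain, because \eqref{ext} is impossible for fewer sets when $\rho(r_k)\ge r_k$.

Fix a subsystem that can remain in this way, and until the end of Step~3 let $m,N,\pi,Z$ refer to it. Consider products
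\[
F:=\Gamma_1\times\cdots\times\Gamma_{m-1}\times D,
\]
where the $\Gamma_i$ are patches, and $D$ is a patch of $\O_m$ in case (i) and a compact subset of $\O_m$ in case (ii). By \eqref{dyadic}, the set $E_R$ is covered by countably many preimages, under linear surjections, of sets
\[
S:=\bigcap_{l\ge1}\bigcup_{j\ge l}S_j,\qquad S_j:=\pi\big(F\cap Z(2^{-j},h_j)\big).
\]
Such preimages preserve both measure zero and Hausdorff codimension, so it suffices to estimate $S$.

{\bf Step~2:} {\em Summation over scales.} Put $p:=m$ in case (i) and $p:=m-1$ in case (ii), and let $q:=n-p+1$. The set $F$ is covered by $O(h^{p-nm})$ sets of diameter at most $h/2$. By Lemma~\ref{cover}, for large $j$ the set $S_j$ is covered by $O(2^{j(N-1)}h_j^{-q})$ sets of diameter at most $2^{-j}$. In particular,
\begin{equation}\label{Sj}
|S_j|=O\big(2^{-j}h_j^{-q}\big).
\end{equation}
We have $q\le n-1$ in case (i) and $q\le n$ in case (ii). For $\rho(r)=\gamma r^\al$ these covers give $\dim S\le N-1+(n-1)\al$ and $\dim S\le N-1+n\al$, respectively. Taking $\gamma=1,\frac12,\frac13,\ldots$ proves both dimension bounds.

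Monotonicity of $\rho$ gives $\sum_{j\ge1}2^{-j}h_j^{1-n}\le4\int_0^1\rho(r)^{1-n}dr$. This integral is finite under the hypothesis on $\rho$ in either (i) or (ii). By \eqref{Sj} and the Borel--Cantelli lemma, $|S|=0$ whenever $q\le n-1$. This proves (i) and leaves only $m=2$ in (ii).

{\bf Step~3:} {\em The endpoint in {\rm(ii)}.} We may now take $\rho(r)=\gamma r^{1/n}$. Choose a ball $B(e,2\kappa)\subset C_1\cap\frac12\B$ with $\kappa>0$. Let $2r\le h\le h_0$, let $(x_1,x_2)\in F\cap Z(r,h)$, and take $a_1,a_2$ from \eqref{Z}. For $b\in B(he,2\kappa h)$, the vector $b-a_1$ belongs to $(\O_1-x_1-a_1)\cap h\B$. Hence $x_2+a_2-a_1+b\notin\O_2$. It follows that $B(x_2,2h)$ contains a ball of radius $\kappa h$ lying in
\[
L(h):=\big\{x\in D+2\B\,\big|\;\kappa h\le\dist(x;\O_2)\le2h\big\}.
\]
Take a maximal $5h$-separated subset of the points $x_2$ that occur, and let $M(h)$ be its cardinality. The corresponding balls are disjoint, so $M(h)h^n=O(|L(h)|)$. Moreover, $F\cap Z(r,h)$ is covered by $O(h^{1-n}M(h))$ sets of diameter at most $h/2$. Lemma~\ref{cover} with $N=n$ now gives
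\[
|S_j|=O\big(2^{-j}M(h_j)\big)=O\big(h_j^nM(h_j)\big)=O\big(|L(h_j)|\big).
\]
The sequence $h_j$ is geometric, so the layers $L(h_j)$ have bounded overlap. They all lie in one bounded set. Thus $\sum_j|S_j|<\infty$ and $|S|=0$.

{\bf Step~4:} {\em Proof of {\rm(iii)}.} This is the usual category argument for semicontinuous mappings; cf.\ \cite{Fort}. Let $\rho\ge\ve>0$ and $u\in E_R$, and take $z$ as in \eqref{dyadic} and the shifts $a_k=(a_{ik})_i$ from \eqref{ext}. Choose a closed ball $U\ni z$ with rational center and radius and with $\diam U\le\ve/2$. The set $T:=\pi(U\cap(\O_1\times\cdots\times\O_m))$ is compact and contains $\pi(z)$.

If $\pi(z+a_k)=\pi(z')$ with $z'\in U\cap(\O_1\times\cdots\times\O_m)$, then $z'-z-a_k=(\xi,\ldots,\xi)$ with $\|\xi\|\le\ve/2+r_k$. For large $k$ this contradicts \eqref{ext}. Hence $\pi(z+a_k)\notin T$ for large $k$, and so $\pi(u)\in\bd T$. There are only countably many sets $\pi^{-1}(\bd T)$, and each is nowhere dense. $\h$\medskip

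Together with \eqref{semi}, the theorem yields the following stability estimate.

\begin{Corollary}[Generic H\"older semitransversality]
Let all but one of the closed sets $\O_1,\ldots,\O_m\subset\R^n$ be epi-Lipschitzian. For almost every $u\in\R^{nm}$ and every $x\in\bigcap_i(\O_i-u_i)$ we have
\[
\dist\Big(x;\bigcap_{i=1}^m(\O_i-u_i-a_i)\Big)=o\big(\|a\|^{1/n}\big)\quad\mbox{as }a\to0.
\]
If all the sets are epi-Lipschitzian, then $1/n$ can be replaced by any exponent below $1/(n-1)$.
\end{Corollary}

In the plane the integral condition in Theorem~\ref{generic}(i) is not needed.

\begin{Proposition}[Planar epi-Lipschitzian systems]\label{plane}
For every finite system of epi-Lipschitzian sets in $\R^2$ and every rate function $R$ we have $|E_R|=0$.
\end{Proposition}
{\bf Proof.} Make the reduction of Step~1. If three or more sets remain, then $q\le0$ and the bounds \eqref{Sj} are summable. If two remain, parametrize their boundaries locally as graphs by Lipschitz curves $\gamma_1,\gamma_2$. The Lipschitz map $(s,t)\mapsto\gamma_1(s)-\gamma_2(t)$ sends the null set where one of the curves is not differentiable to a null set. By the area formula, the set where the two tangents are parallel also has null image.

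At any other pair of boundary points $x_1,x_2$, the two tangent half-planes have a common interior direction. Hence there is $v$ such that $x_i+B(rv,r)\subset\O_i$ for $i=1,2$ and all small $r$. Then $rv\in\bigcap_i(\O_i-x_i-a_i)$ whenever $\|a_i\|\le r$, and $\|rv\|\le\rho(r)$ for small $r$. Such a pair does not produce an $R$-rated extremal point. $\h$

\section{Persistent Rated Extremal Systems}

In this section we show that, apart from the planar case just treated, the failure of each condition on $\rho$ in Theorem~\ref{generic} allows {\em every} translate to be extremal. It suffices to construct pairs, since copies of $\R^n$ can be added to any system. In each pair the first set is $H$ or $\bd H$. Up to a common translation, every translate of the pair is therefore obtained by shifting the first set vertically.

The first construction follows Whitney's scheme \cite{W} of assigning nested intervals of values to nested cubes. The added feature is a small central cube inside each cube, which receives the lowest values. Divergence of the integral forces every value to enter such a cube infinitely often.

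\begin{Theorem}[Persistent systems of smooth domains]\label{smooth}
Let $n\ge3$ and $\int_0^1\rho(r)^{1-n}dr=\infty$. Then there is a Lipschitz function $\varphi\colon\R^{n-1}\to\R$, of class $C^{n-2,\beta}$ for every $\beta\in(0,1)$, such that $\{H,\epi\varphi\}$ is $R$-persistent.
\end{Theorem}
{\bf Proof.} Put $d:=n-1\ge2$.

{\bf Step~1:} {\em Scales.} Divergence of the integral implies that $\rho(r)\to0$. Hence the numbers $\sigma_j:=\sup\{r\in(0,1]\,|\;\rho(r)\le2^{-j-3}\}$ are positive, and
\[
\int_0^1\rho(r)^{-d}dr\le16^d+\sum_{j\ge1}2^{(j+4)d}\sigma_j.
\]
The numbers $\psi_j:=\min\{\sigma_j/4,2^{-jd}\}$ therefore satisfy
\begin{equation}\label{psi}
\psi_j\le2^{-jd},\qquad\rho(2\psi_j)\le2^{-j-3},\qquad\sum_{j\ge1}2^{jd}\psi_j=\infty.
\end{equation}
For $j\ge1$ define
\[
\ell_j:=2^{-j}\Big(1+\frac1j\Big),\qquad w_j:=\frac{\ell_j-2\ell_{j+1}}8=\frac{2^{-j-3}}{j(j+1)},
\]
and let $j^*>j$ be the least index with $\ell_{j^*}\le w_j$. From $w_j<\ell_{j^*-1}\le2^{2-j^*}$ we get
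\begin{equation}\label{star}
2^{j^*-j}\le32j(j+1).
\end{equation}

{\bf Step~2:} {\em A tree of cubes and intervals.} A {\em cube of level} $j$ is a closed cube in $\R^d$ of side $\ell_j$ with edges parallel to the axes. Let $Q$ be such a cube, and take its center as the origin of coordinates. The $2^d$ products of the intervals $\pm[3w_j,3w_j+\ell_{j+1}]$ are the {\em corner subcubes} of $Q$. The cube of level $j^*$ concentric with $Q$ is its {\em central subcube}. Enlarging one of these subcubes by $w_j$ on every side gives its {\em collar}. Since $\ell_j/2=\ell_{j+1}+4w_j$, the $2^d+1$ collars are pairwise disjoint and lie in $Q$.

We build a tree of cubes $Q$, each carrying a nondegenerate compact interval $J_Q$ with left endpoint $t_Q$. The root is the cube $[0,1]^d$ of level $1$, with the interval $[0,1]$. Let $Q$ be a cube of the tree of level $j$.
\begin{itemize}
\item If $|J_Q|\le\psi_j$, the only child of $Q$ is its central subcube, which receives $J_Q$.
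\item If $|J_Q|>\psi_j$, all $2^d+1$ subcubes are children. The central one receives $[t_Q,t_Q+\psi_j]$. The rest of $J_Q$ is divided into $2^d$ closed intervals of equal length, which go to the corner subcubes.
\end{itemize}
In both cases the union of the intervals of the children is $J_Q$. There are finitely many cubes of each level, and they are pairwise disjoint.

Put $\mu_Q:=2^{jd}|J_Q|$. For a corner child $Q'$ of $Q$ we have
\begin{equation}\label{mu}
0<\mu_{Q'}=\mu_Q-2^{jd}\psi_j.
\end{equation}
For the central child, \eqref{psi} and \eqref{star} give $\mu_{Q'}\le(32j(j+1))^d$. It follows by induction that
\begin{equation}\label{J}
|J_Q|\le\big(32j(j+1)\big)^d\,2^{-jd}\quad\mbox{for every cube $Q$ of level $j$ in the tree.}
\end{equation}
A corner step raises the level by exactly one. Thus \eqref{mu} and the divergence in \eqref{psi} show that {\em every infinite branch passes to a central child infinitely often}.

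{\bf Step~3:} {\em The function.} For a child $Q'$ of a cube $Q$ of level $j$, choose a smooth function $\chi_{Q'}\colon\R^d\to[0,1]$ that equals $1$ on $Q'$, is supported in the interior of the collar of $Q'$, and satisfies $\|D^k\chi_{Q'}\|_\infty\le c_kw_j^{-k}$, where $c_k$ depends only on $k$ and $d$. Define
\[
f_j:=\sum_{Q\text{ of level }j}\ \sum_{Q'\text{ child of }Q}(t_{Q'}-t_Q)\chi_{Q'},\qquad f:=\sum_{j\ge1}f_j.
\]
The terms of $f_j$ have disjoint supports. By \eqref{J},
\[
\|D^kf_j\|_\infty=O\big(j^{4d}2^{-j(d-k)}\big)\quad\mbox{for }0\le k\le d.
\]
Interpolating between $k=d-1$ and $k=d$ gives $\|f_j\|_{C^{d-1,\beta}}=O(j^{4d}2^{-j(1-\beta)})$. So $f\in C^{d-1,\beta}$ for every $\beta\in(0,1)$, and $f$ vanishes outside $[0,1]^d$.

We claim that $f(Q)\subset J_Q$ for each cube of the tree. The cubes containing a point $y\in Q$ form a chain $Q_0\supset Q_1\supset\cdots$ that includes $Q$, and the sum defining $f(y)$ telescopes along it. If the chain is infinite, then $f(y)=\lim t_{Q_i}\in J_Q$. If it ends at a cube $P$, then $f(y)$ is a convex combination of $t_P$ and $t_{P'}$ for some child $P'$ of $P$. Hence $f(y)\in J_P\subset J_Q$.

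{\bf Step~4:} {\em Extremality.} Given $t\in[0,1]$, choose an infinite branch all of whose intervals contain $t$. Its cubes shrink to a point $y$, and $f(y)=t$ by \eqref{J}. Suppose that the branch passes from a cube $Q$ of level $j$ to its central child. Then $t\le t_Q+\psi_j$ and $B(y,2^{-j-3})\subset Q$. With $r:=2\psi_j$, Step~3 and \eqref{psi} yield
\begin{equation}\label{flat}
f>t-r\quad\mbox{on }B\big(y,\rho(r)\big).
\end{equation}
Thus $H+(t-r)e_n$ and $\epi f$ have no common point in $B((y,t),\rho(r))$. By Step~2 this happens for a sequence of numbers $r\dn0$. Hence $(y,t)$ is an $R$-rated extremal point of $\{H+te_n,\epi f\}$.

To reach all $t\in\R$, take a smooth function $s$ on $\R$ with $s=0$ on $[0,1]$ and $s(\tau+2)=s(\tau)+1$. Put $\varphi(y):=s(y_1)+\sum_{l\in\Z}f(y-2le_1)$. On the cube $[0,1]^d+2le_1$ this function equals $l+f(y-2le_1)$, so the preceding argument applies to every $t\in[l,l+1]$. $\h$\medskip

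A set that is merely closed can have many layers above the same horizontal cube. This gains one dimension.

\begin{Theorem}[Persistence against a half-space]\label{half}
If $\liminf_{r\dn0}\rho(r)^n/r=0$, then there is a closed set $\O\subset\R^n$ such that $\{H,\O\}$ is $R$-persistent.
\end{Theorem}
{\bf Proof.} Put $d:=n-1$. We construct generations of closed boxes. For each $l\in\Z$, generation $k$ contains exactly one box $Q\times[l\tau_k,(l+1)\tau_k]$, where $Q\subset\R^d$ is a cube of side $s_k$. Distinct boxes of this generation will be at distance at least $s_k$. Start with $s_0=\tau_0=1$, taking $Q=[0,1]^d$ for even $l$ and $Q=[0,1]^d+2e_1$ for odd $l$.

Suppose that generation $k$ is defined. For small $r<\min\{\tau_k,1/(k+1)\}$ put
\[
s:=2\rho(r),\qquad\tau:=\frac{\tau_k}{\lceil2\tau_k/r\rceil}\in\Big[\frac r3,\frac r2\Big],\qquad P:=\lceil s/\tau\rceil+1.
\]
Then $Ps^d=O(\rho(r)^n/r)$. By hypothesis we can choose $r$ so that a cube of side $s_k$ contains $P$ cubes of side $s$ at mutual distances at least $s$. For each box $Q\times J$ of generation $k$, fix such cubes $Q_0,\ldots,Q_{P-1}\subset Q$. Divide $J$ into consecutive closed intervals $J_0,J_1,\ldots$ of length $\tau$, and form the boxes $Q_{i\bmod P}\times J_i$.

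Two new boxes with the same parent are separated either horizontally by at least $s$, or vertically by at least $(P-1)\tau\ge s$. Boxes with different parents are separated by at least $s_k\ge s$. This defines generation $k+1$, with $(r_{k+1},s_{k+1},\tau_{k+1}):=(r,s,\tau)$.

The union of each generation is closed. Let $\O$ be the intersection of these unions. For each $t\in\R$, compactness provides a point $x=(y,t)\in\O$. For $k\ge1$, the set $\O\cap B(x,\rho(r_k))$ lies in a single box of generation $k$, whose height is less than $r_k$. It therefore misses $H+(t-r_k)e_n$, and $x$ is an $R$-rated extremal point of $\{H+te_n,\O\}$. $\h$\medskip

For two arbitrary closed sets, a Weierstrass-type series is enough.

\begin{Proposition}[Persistence against a hyperplane]\label{hyper}
If $\rho(r)\to0$ as $r\dn0$, then there is a closed set $\O\subset\R^n$ such that $\{\bd H,\O\}$ is $R$-persistent.
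\end{Proposition}
{\bf Proof.} Let $g(t):=\sum_{k\ge1}10^{-k}\sin(2\pi t/r_k)$. Choose $r_k\dn0$ inductively so that $\rho(r_k)\le10^{-k}/2$ and the sum of the first $k-1$ terms varies by at most $10^{-k}/4$ on each interval of length $r_k$. For every $t$ there is $t_k\in[t,t+r_k]$ at which the $k$th sine differs from its value at $t$ by at least $1$. Then
\[
|g(t_k)-g(t)|\ge\Big(1-\frac14-\frac29\Big)10^{-k}>\rho(r_k).
\]
Put $\O:=\{(y,t)|\;y_1=g(t)\}$ and $x:=g(t)e_1+te_n$. The hyperplane $\bd H+t_ke_n$ misses $\O\cap B(x,\rho(r_k))$. Hence $x$ is an $R$-rated extremal point of $\{\bd H+te_n,\O\}$. $\h$\medskip

Combining these three constructions with Theorem~\ref{generic} and Proposition~\ref{plane} gives the main result of the paper.

\begin{Theorem}[Characterization of persistence]\label{main}
Let $n,m\ge2$. An $R$-persistent system of $m$ closed sets in $\R^n$ exists

{\bf (i)} with all the sets epi-Lipschitzian if and only if $n\ge3$ and $\int_0^1\rho(r)^{1-n}dr=\infty$;

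{\bf (ii)} with at least $m-1$ of the sets epi-Lipschitzian if and only if $\liminf_{r\dn0}\rho(r)^n/r=0$;

{\bf (iii)} without further restrictions if and only if $\lim_{r\dn0}\rho(r)=0$.

\noindent For persistence of rank $\al\in[0,1)$ the respective conditions are $\al\ge1/(n-1)$, $\al>1/n$, and $\al>0$. If a condition fails, then for every system in the corresponding class the set of extremal translations has measure zero in cases {\rm(i)} and {\rm(ii)}, and is of the first category in case {\rm(iii)}.
\end{Theorem}

\begin{Remark}[Comparison with Morse--Sard theorems]
The smoothness in Theorem~\ref{smooth} is optimal on the H\"older scale. For two domains of class $C^{n-2,1}$, Bates' theorem \cite{Bates} shows that almost every value of the map $(x_1,x_2)\mapsto x_1-x_2$ on the product of their boundaries is regular. Over a regular value the two normals are linearly independent. The last paragraph of the proof of Proposition~\ref{plane} then gives $|E_R|=0$ for every $R$.

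Next let $f\colon\R^d\to\R$ with $d\ge2$. Consider the points $y$ at which the Taylor expansion of $f$ of order $d-1$ is constant and
\[
\inf_{B(y,h)}f\ge f(y)-O(h^d)\quad\mbox{as }h\dn0.
\]
By \cite[Theorem~1.13]{AFG}, their image under $f$ has measure zero. Now apply our construction with $\rho(r)=(r\ln(1/r))^{1/d}$ near $0$. Each $f_j$ is constant near the point $y$ of Step~4, so the derivatives of $f$ of orders $1,\ldots,d-1$ vanish there. By \eqref{flat}, we have $\inf_{B(y,h)}f\ge f(y)-o(h^d)$ along a sequence $h\dn0$. Nevertheless the values $f(y)$ fill $[0,1]$. Thus the theorem of \cite{AFG} has no analogue for sequences of scales at the exponent $d$, and the integral test in Theorem~\ref{main}(i) takes its place.
\end{Remark}

\section{Exceptional Translations and Stability under Deformations}

In this section we prove that the dimension bounds of Theorem~\ref{generic} are attained. We then show that the critical ranks do not change when translations are replaced by small smooth deformations. Both results use sets of the following kind.

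\begin{Definition}[Clustered and graphical sets]
Let $0<\al<1$. A nonempty compact set $K\subset\R^n$ is {\sc $\al$-clustered} if there are $c>0$ and $r_j\dn0$ such that, for each $j$, the distance between any two points of $K$ is either at most $r_j$ or at least $cr_j^\al$. It is {\sc graphical} if there is $L\ge0$ such that $|t-t'|\le L\|y-y'\|$ for all $(y,t),(y',t')\in K$.
\end{Definition}

For a graphical set we put
\[
C_L:=\big\{(y,t)\,\big|\;t\ge(L+1)\|y\|\big\},\qquad K^+:=K+C_L.
\]
The set $K^+$ is the epigraph of the Lipschitz function $y\mapsto\min_{(y',t')\in K}\{t'+(L+1)\|y-y'\|\}$.

\begin{Lemma}[Contacts with clustered sets]\label{contact}
Let $K$ be $\al$-clustered. Let $\O=K$, or let $K$ be graphical and $\O=K^+$. Suppose that $\Phi_1,\Phi_2\colon\R^n\to\R^n$ are $C^1$ maps with $\|D\Phi_i-I\|\le1/5$ everywhere. Then each point of $\Phi_1(\bd H)\cap\Phi_2(K)$ is a rated extremal point of rank $\al$ of $\{\Phi_1(H),\Phi_2(\O)\}$.
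\end{Lemma}
{\bf Proof.} Both maps are diffeomorphisms of $\R^n$. Put $g:=\la e_n,\Phi_1^{-1}(\cdot)\ra$ and $G:=g\circ\Phi_2$. Then
\[
\Phi_1(H)=\{g\le0\},\qquad\|\nabla g-e_n\|\le\tfrac14,\qquad\|\nabla G-e_n\|\le\tfrac12.
\]
Write $\O=K+C$, where $C=\{0\}$ or $C=C_L$. There is $M>0$ such that
\begin{equation}\label{M}
\|x-x'\|\le M\|x-x'-v\|\quad\mbox{for all }x,x'\in K\mbox{ and }v\in C.
\end{equation}
For $C=C_L$ this holds because the closed cones $\{|t|\le L\|y\|\}$ and $C_L$ meet only at the origin. Choose $\gamma>0$ with $\frac54M\gamma3^\al<c$.

Let $\ox=\Phi_2(x)$ with $x\in K$ and $G(x)=0$. Suppose that for some $j$ there is a point
\[
\xi\in\big(\Phi_1(H)-3r_je_n\big)\cap\Phi_2(\O)\cap B\big(\ox,\gamma(3r_j)^\al\big).
\]
The first inclusion gives $g(\xi)\le-\frac94r_j$. Write $\xi=\Phi_2(x'+v)$ with $x'\in K$ and $v\in C$. Since $\Phi_2^{-1}$ has Lipschitz constant at most $\frac54$, estimate \eqref{M} gives $\|x-x'\|<cr_j^\al$. Hence $\|x-x'\|\le r_j$. As $\la e_n,v\ra\ge\|v\|/2$, we obtain
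\[
g(\xi)=G(x'+v)\ge G(x')\ge G(x)-\tfrac32r_j=-\tfrac32r_j,
\]
a contradiction. $\h$

\begin{Theorem}[Sharp dimension of extremal translations]\label{dimension}
Let $\al\in[0,1)$. The maximum of $\dim E_\al$ over systems of $m$ epi-Lipschitzian sets in $\R^n$ is
\[
nm-1+\min\{1,(n-1)\al\}.
\]
If one of the sets is allowed to be an arbitrary closed set, the maximum is $nm-1+\min\{1,n\al\}$.
\end{Theorem}
{\bf Proof.} The upper bounds are in Theorem~\ref{generic}, and for the lower bounds it suffices to take $m=2$. For $\al=0$ use two opposite half-spaces. Let $\al>0$, and put $q:=n-1$ in the first case and $q:=n$ in the second.

Let $S$ consist of the positive integers that lie in none of the intervals $(\al j!,j!]$, $j\in\N$. Its lower density is $\al$, so the set $A$ associated with $S$ in (F1) has dimension $\al$. Two expansions that agree in the first $\lfloor\al j!\rfloor$ digits give points of $A$ at distance at most $2^{-j!}$. Otherwise the distance is at least $2^{-\lfloor\al j!\rfloor}-2^{-j!}\ge\frac122^{-\al j!}$. Hence $K:=A^q\times\{0\}^{n-q}$ is $\al$-clustered with $r_j=\sqrt n\,2^{-j!}$, and it is graphical when $q=n-1$. Put $\O:=K^+$ if $q=n-1$, and $\O:=K$ if $q=n$.

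By (F2), there is a rotation $V$ with $\|V-I\|\le1/5$ such that, for $\nu:=Ve_n$, the set $T:=\{\la\nu,x\ra|\;x\in K\}$ has dimension at least $\min\{1,q\al\}$. Apply Lemma~\ref{contact} with $\Phi_1(x)=Vx+u_2-u_1$ and $\Phi_2={\rm id}$. It shows that the set $E_\al$ of the system $\{VH,\O\}$ contains all $(u_1,u_2)$ with $\la\nu,u_2-u_1\ra\in T$. These form a set of dimension $2n-1+\dim T$. $\h$\medskip

Our last result requires a clustered set that meets every smooth hypersurface close to $\bd H$. Stable intersections of this kind are familiar from the blenders of Bonatti and D\'{\i}az \cite{BD}. The idea of securing them by a random choice that makes a renormalization step recurrent is due to Moreira and Yoccoz \cite{MY}. The proof below does not use the results of these papers.

\begin{Theorem}[Stability of rated extremality under deformations]\label{stable}
Let $q\in\{n-1,n\}$ and $1/q<\al<1$, and let $k>n/(q\al-1)$ be an integer. There are $\eta>0$ and a closed set $\O\subset\R^n$, which is the epigraph of a Lipschitz function if $q=n-1$ and is compact if $q=n$, with the following property. Let $\Phi_1,\Phi_2\colon\R^n\to\R^n$ be $C^k$ maps such that $\|\Phi_i(0)\|\le\eta$ and all derivatives of $\Phi_i-{\rm id}$ of orders $1,\ldots,k$ are bounded by $\eta$. Then $\{\Phi_1(H),\Phi_2(\O)\}$ has a rated extremal point of rank $\al$.
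\end{Theorem}
{\bf Proof.} Put $\theta:=1/100$. Let $\mathcal G$ be the class of $C^k$ functions $G$ on $\R^n$ such that $|G(0)|\le\theta$, $\|\nabla G-e_n\|\le\frac12$ everywhere, and all derivatives of orders $2,\ldots,k$ are bounded by $1$. If $\eta$ is small, then Lemma~\ref{contact} applies to $\Phi_1,\Phi_2$, and the chain rule shows that $\la e_n,\Phi_1^{-1}\circ\Phi_2(\cdot)\ra\in\mathcal G$. It therefore suffices to find an $\al$-clustered set $K$, graphical if $q=n-1$, on which every $G\in\mathcal G$ has a zero.

{\bf Step~1:} {\em Subdivision of a ball.} Fix $s\in(0,1]$. We claim that for all sufficiently small $\sigma>0$, with $w:=\sigma^\al$, every ball $B(x,s)\subset\B$ contains finitely many balls $B(x_p,\sigma)$ with these properties:

{\bf (a)} Their centers are at mutual distances at least $w$. If $q=n-1$, the difference $(y,t)$ of two distinct centers satisfies $\|y\|\ge w$ and $|t|\le9\|y\|$.

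{\bf (b)} If $G\in\mathcal G$ and $|G(x)|\le\theta s$, then $|G(x_p)|\le\theta\sigma$ for some $p$.

Assume that $4\sigma\le w\le s/10$. Put $v_1:=e_1+e_n$, $v_l:=e_l$ for $1<l<n$, and $v_n:=10e_n$. For each point
\[
p\in\big(x+w(\Z v_1+\cdots+\Z v_q)\big)\cap B(x,s/2)
\]
set $x_p:=p+U_pe_n$, where the $U_p$ are independent and uniformly distributed on $[-4w,4w]$. All the balls $B(x_p,\sigma)$ lie in $B(x,s)$. Two distinct lattice points either have horizontal distance at least $w$ or differ by a nonzero multiple of $10we_n$. If $q=n-1$, only the first case occurs, and the difference $(y,t)$ of the centers satisfies $|t|\le|y_1|+8w\le9\|y\|$. Thus (a) holds for every outcome.

To obtain (b), first fix $G\in\mathcal G$ with $|G(x)|\le2\theta s$. There are at least $c_0(s/w)^{q-1}$ points $p_0\in x+w(\Z v_2+\cdots+\Z v_q)$ with $\|p_0-x\|\le\theta s$, where $c_0>0$ depends only on $n$. At each of them $|G(p_0)|\le4\theta s$. The derivative of $G$ along $v_1$ lies in $[\frac14,2]$, so $G(p_0+\tau v_1)=0$ for some $\tau$ with $|\tau|\le16\theta s$. Rounding $\tau$ to the nearest multiple of $w$ gives a lattice point $p$ with
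\[
|G(p)|\le w,\qquad\|p-x\|\le24\theta s+w\le s/2.
\]
Different points $p_0$ give different points $p$.

The derivative of $G$ along $e_n$ lies in $[\frac12,\frac32]$. Hence $G(p+\zeta e_n)=0$ for some $\zeta$ with $|\zeta|\le2w$, and $|G(x_p)|\le\theta\sigma/2$ whenever $|U_p-\zeta|\le\theta\sigma/3$. The latter event has probability $\theta\sigma/(12w)$. By independence, the probability that $|G(x_p)|>\theta\sigma/2$ for all $p$ is at most
\[
\exp\Big(-c_0\Big(\frac sw\Big)^{q-1}\frac{\theta\sigma}{12w}\Big)=\exp\big(-c_1\sigma^{-(q\al-1)}\big),
\]
where $c_1>0$ depends only on $n$, $q$, and $s$.

By (F3), the class $\mathcal G$ contains a $(\theta\sigma/2)$-net for the uniform norm on $\B$ with at most $\exp(c_2\sigma^{-n/k})$ elements. Since $q\al-1>n/k$, the product of this number and the preceding probability is less than $1$ for small $\sigma$, uniformly in $x$. So there is an outcome for which every element $\widetilde G$ of the net with $|\widetilde G(x)|\le2\theta s$ satisfies $|\widetilde G(x_p)|\le\theta\sigma/2$ for some $p$. Approximating an arbitrary $G$ in (b) by an element of the net proves the claim.

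{\bf Step~2:} {\em Iteration.} Start with the ball $\B$ and $s_0:=1$. Apply Step~1 to all balls of generation $j$, using a common new radius $s_{j+1}$ with $4s_{j+1}\le s_{j+1}^\al\le s_j/10$. Let $K$ be the intersection over $j$ of the unions of the balls of generation $j$.

For $G\in\mathcal G$, property (b) gives a nested sequence of balls whose centers $x_j$ satisfy $|G(x_j)|\le\theta s_j$. Their common point is a zero of $G$ in $K$.

Two points of $K$ in the same ball of generation $j$ are at distance at most $2s_j$. Otherwise they lie in distinct balls of some generation $i\le j$ with the same parent. By (a), their distance is then at least $s_i^\al-2s_i\ge s_j^\al/2$. Hence $K$ is $\al$-clustered.

Finally let $q=n-1$, and take two distinct points of $K$. They lie in distinct balls of some generation $i$ with the same parent. If $(y,t)$ is the difference of the centers of these balls, then $2s_i\le\|y\|/2$ by (a). The horizontal distance between the two points is therefore at least $\|y\|/2$, and the vertical distance is at most $19\|y\|/2$. So $K$ is graphical with $L=19$. $\h$

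\begin{Remark}[Sharpness of the ranks for deformations]
Small translations are among the deformations in Theorem~\ref{stable}. By Theorem~\ref{generic}, stability under deformations is therefore impossible for $\al\le1/n$ when all but one of the sets are epi-Lipschitzian, and for $\al<1/(n-1)$ when all of them are. At the single rank $\al=1/(n-1)$, $n\ge3$, Theorem~\ref{smooth} gives an epi-Lipschitzian system that persists under all translations. We do not know whether an epi-Lipschitzian system can be stable under all small smooth deformations at this rank.
\end{Remark}

\begin{thebibliography}{99}
\small
\bibitem{AFG} D. Azagra, J. Ferrera and J. G\'omez-Gil, Nonsmooth Morse--Sard theorems, {\em Nonlinear Anal.} {\bf 160} (2017), 53--69; arXiv:1605.01513.

\bibitem{Bates} S. M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, {\em Proc. Amer. Math. Soc.} {\bf 117} (1993), 279--283.

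\bibitem{BP} C. J. Bishop and Y. Peres, {\em Fractals in Probability and Analysis}, Cambridge University Press, 2017.

\bibitem{BD} C. Bonatti and L. J. D\'{\i}az, Persistent nonhyperbolic transitive diffeomorphisms, {\em Ann. of Math.} {\bf 143} (1996), 357--396.

\bibitem{CK} N. D. Cuong and A. Y. Kruger, Transversality properties: primal sufficient conditions, {\em Set-Valued Var. Anal.} {\bf 29} (2021), 221--256; arXiv:1902.06186.

\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Transversality and alternating projections for nonconvex sets, {\em Found. Comput. Math.} {\bf 15} (2015), 1637--1651; arXiv:1401.7569.

\bibitem{Fort} M. K. Fort, Jr., Points of continuity of semi-continuous functions, {\em Publ. Math. Debrecen} {\bf 2} (1951), 100--102.

\bibitem{KoT} A. N. Kolmogorov and V. M. Tikhomirov, $\ve$-entropy and $\ve$-capacity of sets in function spaces, {\em Uspekhi Mat. Nauk} {\bf 14} (1959), no.~2, 3--86.

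\bibitem{KL} A. Y. Kruger and M. A. L\'opez, Stationarity and regularity of infinite collections of sets, {\em J. Optim. Theory Appl.} {\bf 154} (2012), 339--369.

\bibitem{KM} A. Y. Kruger and B. S. Mordukhovich, Extremal points and the Euler equation in nonsmooth optimization, {\em Dokl. Akad. Nauk BSSR} {\bf 24} (1980), 684--687.

\bibitem{KT} A. Y. Kruger and N. H. Thao, About $[q]$-regularity properties of collections of sets, {\em J. Math. Anal. Appl.} {\bf 416} (2014), 471--496.

\bibitem{Mat} P. Mattila, {\em Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\bibitem{M} B. S. Mordukhovich, {\em Variational Analysis and Generalized Differentiation, I: Basic Theory}, Springer, Berlin, 2006.

\bibitem{MP} B. S. Mordukhovich and H. M. Phan, Rated extremal principles for finite and infinite systems, {\em Optimization} {\bf 60} (2011), 893--923.

\bibitem{MY} C. G. Moreira and J.-C. Yoccoz, Stable intersections of regular Cantor sets with large Hausdorff dimensions, {\em Ann. of Math.} {\bf 154} (2001), 45--96.

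\bibitem{R} R. T. Rockafellar, Clarke's tangent cones and the boundaries of closed sets in $\R^n$, {\em Nonlinear Anal.} {\bf 3} (1979), 145--154.

\bibitem{W} H. Whitney, A function not constant on a connected set of critical points, {\em Duke Math. J.} {\bf 1} (1935), 514--517.
\end{thebibliography}
\end{document}
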